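\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\grow}{\textnormal{\textsc{grow}}}
\newcommand{\mmreg}{\textnormal{\textsc{mmreg}}}
\newcommand{\mmred}{\textnormal{\textsc{mmred}}}
\newcommand{\risk}{\textnormal{\textsc{risk}}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathtt{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Pm}{\bar{P}}
\newcommand{\uD}{\underline{D}}

\title{Growth-Optimal E-Variables for Nonconvex Alternatives\\
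and the Price of Knowing Only the Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test a simple null for a $d$-dimensional random vector against a set of means $\M_1$. The alternative is either the exponential family generated by the null, restricted to $\M_1$, or the set of all distributions with mean in $\M_1$. For convex $\M_1$ the two are known to have the same optimal worst-case e-power. We study the difference for nonconvex $\M_1$, assuming that every segment from the null mean to $\M_1$ contains a mean of the restricted family. The difference is at most $d/2$ nats for a Gaussian null and at most $5d$ bits for every log-concave null, whatever the shape of $\M_1$. Over general nulls it is unbounded, already for $d=2$. For averages of $n$ i.i.d.\ outcomes from any fixed null with a moment generating function, and closed $\M_1$ satisfying an interiority condition, it is at most $(d-1)/2+o(1)$, with equality for complements of Kullback-Leibler balls. For smooth, nondegenerate boundaries we find both e-powers up to $o(1)$ in terms of curvature. The log-concave result rests on a sharp $L^2$ inequality for the Laplace transform. It also shows that minimax regret exceeds minimax redundancy by at most $5d$ bits on every subset of a log-concave exponential family.
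\end{abstract}

\section{Introduction}
An e-variable is a nonnegative statistic with expectation at most one under the null. Against a composite alternative $\cH_1$, a standard choice is the e-variable with the largest worst-case expected logarithm \citep{GHK}; we call this largest value $\grow(\cH_1)$. Often the alternative is specified only through a set of means, and one must decide how much more to assume. In this paper we ask how much growth depends on that decision.

Our setting is that of \citet*{GHB}, GHB from now on. Under the null $P_0$, the vector $Y\in\R^d$ has support $\cY$, mean $0$, and a moment generating function that is finite near $0$; it is not concentrated on a hyperplane. A nonempty Borel set of means $\M_1\subset\mathrm{conv}(\cY)$ is given. It defines two extreme alternatives. The small one, $\cE_1$, consists of the members of the exponential family generated by $P_0$ that have mean in $\M_1$. The large one, $\cP_1$, consists of \emph{all} distributions on $\cY$ with mean in $\M_1$. We call
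\begin{equation}\label{eq:price}
\Delta:=\grow(\cE_1)-\grow(\cP_1)\ \ge\ 0
\end{equation}
the \emph{price of knowing only the mean}. Throughout we assume Condition SEG below, which is automatic if the exponential family attains every mean in $\M_1$.

For closed convex $\M_1$ the price is zero. This goes back to \citet{Topsoe} and is the content of GHB's Proposition~2. GHB then turn to sets that surround the null. Their Proposition~3 implies that, if $Y$ is an average of $n$ outcomes and $\M_1$ is the complement of a fixed Kullback-Leibler (KL) ball, then $\Delta$ stays bounded as $n\to\infty$, by an unspecified constant that may depend on the null and on the ball. We ask whether there is a bound in terms of $d$ alone, and which feature of $\M_1$ the price measures.

In Section~\ref{sec:fixed} we answer the first question. We show that $\Delta\le d/2$ for Gaussian $P_0$. Our main result, Theorem~\ref{thm:main}, gives
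\[
\Delta\le d\log 32\qquad\text{for every log-concave }P_0 ,
\]
that is, five bits per dimension, with no smoothness assumption on $\M_1$ and no asymptotics. The same theorem bounds the gap between minimax regret and minimax redundancy, and it gives a Csisz\'ar-Sanov-Chernoff (CSC) bound for nonconvex sets. Some assumption on the null is needed: by Theorem~\ref{thm:unbounded}, the price is unbounded over general nulls for $d=2$, at every sample size.

In Section~\ref{sec:asymptotic} we answer the second question. We fix an arbitrary null for one outcome, discrete or not, and let $n$ grow. If $\M_1$ is closed and the KL ball that touches it lies in the interior of the mean-value space, then $\limsup_n\Delta_n\le(d-1)/2$ (Theorem~\ref{thm:universal}). If moreover the boundary is smooth and nondegenerate, we determine both growth rates up to $o(1)$ (Theorem~\ref{thm:curvature}). When the ball touches $\M_1$ in a single point, the result is
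\[
\Delta_n\to\frac12\sum_{j=1}^{d-1}\max\{\kappa_j,0\},
\]
where the $\kappa_j$ are the principal curvatures of the boundary relative to those of the ball. For the complement of a KL ball the limit is $(d-1)/2$, so all our upper bounds have the right order in $d$. Section~\ref{sec:lemma} proves the analytic inequality behind Theorem~\ref{thm:main}, and Section~\ref{sec:discussion} says what remains open.

The closest earlier results concern regret and redundancy. For smooth $k$-dimensional models these differ asymptotically by $k/2$ \citep{ClarkeBarron,Rissanen,TakeuchiBarron}, which anticipates our limit for KL balls. For one-dimensional exponential families, each is finite exactly when the other is \citep{GH}. For subsets of the Gaussian location family, \citet{Mourtada} characterizes both up to multiplicative constants. On the e-variable side, \citet{Ram} prove a general duality theorem for the GROW value, and \citet{Arnold} find optimal e-variables for the mean of a bounded real variable. We know of no earlier bound on \eqref{eq:price} for $d\ge2$ that is uniform in $\M_1$.

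\subsection{Background on GROW and exponential families}
Logarithms are natural. We set
\[
\grow(\cH_1):=\sup_S\inf_{P\in\cH_1}\E_P[\log S],
\]
where $S$ ranges over all e-variables for $P_0$ and an undefined expectation counts as $-\infty$. By rescaling, it suffices to consider $S$ with $\E_{P_0}[S]=1$.

Let $Z(\theta)=\E_{P_0}[e^{\theta^\top Y}]$ and $\Theta=\{\theta:Z(\theta)<\infty\}$. For $\theta\in\Theta$, for a prior $W$ on $\Theta$ and for \emph{every} $y\in\R^d$, put
\[
S_\theta(y):=e^{\theta^\top y}/Z(\theta),\qquad S_W(y):=\int S_\theta(y)\,dW(\theta).
\]
The exponential family consists of the distributions $P_\theta$ with $dP_\theta/dP_0=S_\theta$, and each Bayes factor $S_W(Y)$ is an e-variable. We write $\M$ for the set of means of the family and $\Pm_\mu$ for the member with mean $\mu$, so that $\cE_1=\{\Pm_\mu:\mu\in\M_1\cap\M\}$. Since $\log S_\theta$ is affine,
\begin{equation}\label{eq:robust}
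\log S_\theta(\mu)=D(\Pm_\mu\|P_0)-D(\Pm_\mu\|P_\theta)\qquad(\mu\in\M).
\end{equation}

\paragraph{Condition SEG:} for every $\mu\in\M_1$, the segment from $0$ to $\mu$ meets $\M_1\cap\M$.

\medskip\noindent
This is part (b) of GHB's Condition ALT-$\M_1$. The next proposition collects the standard facts from which all our bounds start.

\begin{proposition}\label{prop:basic}{\bf [Mixtures and Bayes factors]}
\begin{enumerate}
\item[(a)] If $Q$ is a mixture of members of $\cH_1$, then $\grow(\cH_1)\le D(Q\|P_0)$.
\item[(b)] If $P$ has mean $\mu$, then $\E_P[\log S_W(Y)]\ge\log S_W(\mu)$. If $S_W(\mu)\ge1$, then $S_W(t\mu)\ge S_W(\mu)$ for all $t\ge1$.
\item[(c)] $\grow(\cP_1)\ge\inf_{\mu\in\M_1\cap\M}\log S_W(\mu)$ for every prior $W$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (a), the Gibbs inequality gives $\inf_P\E_P[\log S]\le\E_Q[\log S]\le D(Q\|P_0)$ whenever the divergence is finite. For (b), $\log S_W$ is convex and lower semicontinuous, and $\log S_W(0)\le0$ because $Z\ge1$. Part (c) is trivial if the infimum is at most $0$. Otherwise it follows from (b) and Condition SEG.
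\end{proof}

\section{Nonconvex $\M_1$ at a fixed sample size}\label{sec:fixed}
By Proposition~\ref{prop:basic}(c), our task is the following. Given an e-variable whose logarithm is large \emph{on average} under $\Pm_\mu$, we need a Bayes factor that is large \emph{at the point} $\mu$, for all $\mu$ simultaneously.

\subsection{Gaussian $P_0$ and the connection to estimation}
Any estimator provides such a conversion. For measurable $\hat\theta:\R^d\to\Theta$, let $\risk(\mu):=\E_{Y\sim\Pm_\mu}[D(\Pm_\mu\|P_{\hat\theta(Y)})]$.

\begin{proposition}\label{prop:risk}{\bf [The price is at most the estimation risk]}
Let $S\ge0$ satisfy $\E_{P_0}[S]=1$, and let $W$ be the law of $\hat\theta(Y)$ when $Y$ has density $S$ relative to $P_0$. For all $\mu\in\M$ with finite risk,
\begin{equation}\label{eq:transfer}
\log S_W(\mu)\ge\E_{\Pm_\mu}[\log S]-\risk(\mu).
\end{equation}
Hence $\Delta\le\sup_{\mu\in\M_1\cap\M}\risk(\mu)$. If $P_0$ is Gaussian, then $\Delta\le d/2$ for every $\M_1$.
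\end{proposition}
\begin{proof}
A change of measure gives
\[
S_W(\mu)=\E_{\Pm_\mu}\Big[S\cdot\frac{dP_0}{d\Pm_\mu}(Y)\cdot S_{\hat\theta(Y)}(\mu)\Big].
\]
Jensen's inequality and \eqref{eq:robust} yield \eqref{eq:transfer}, and Proposition~\ref{prop:basic}(c) yields the bound on $\Delta$. In the Gaussian location family, estimating $\mu$ by $Y$ has risk $d/2$.
\end{proof}

In the Gaussian case, \eqref{eq:transfer} is a form of the logarithmic Harnack inequality for the heat semigroup; see \citet{BGL}. Beyond that case the risk can be useless. For one exponentially distributed outcome, for example, the maximum likelihood estimator has infinite risk.

\subsection{Log-concave $P_0$}
We call $P_0$ \emph{log-concave} if it has Lebesgue density $p_0=e^{-V}$, with $V:\R^d\to(-\infty,\infty]$ convex and lower semicontinuous. Every $P_\theta$ is then log-concave as well; we denote its density by $p_\theta$.

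\begin{theorem}\label{thm:main}{\bf [Five bits per dimension]}
Let $P_0$ be log-concave. For every distribution $Q$ with a Lebesgue density, there is a prior $W$ such that
\begin{equation}\label{eq:main}
S_W(y)\ \ge\ 32^{-d}\,e^{-D(P_\theta\|Q)}\,S_\theta(y)\qquad\text{for all }\theta\in\Theta,\ y\in\R^d .
\end{equation}
Consequently, for every e-variable $S$ there is a prior $W$ such that, for all $\mu\in\M$ and all $P$ with mean $\mu$,
\begin{equation}\label{eq:mainb}
\E_P[\log S_W(Y)]\ \ge\ \log S_W(\mu)\ \ge\ \E_{\Pm_\mu}[\log S]-d\log32 .
\end{equation}
In particular, $\Delta\le d\log32$ for every $\M_1$ that satisfies Condition SEG.
\end{theorem}

\begin{example}
Averages of independent log-concave vectors are log-concave, so for them the bound holds at every sample size. Only $Y$ itself has to be log-concave, however. Let $X_1,\dots,X_n$ be standard normal in $\R^p$, and let $Y$ be the centered version of $(\bar X,C)$, with $C=n^{-1}\sum X_iX_i^\top$. This generates the normal family with unknown mean and covariance, and $d=p(p+3)/2$. The density of $(\bar X,C)$ is proportional to $\det(C-\bar X\bar X^\top)^{(n-p-2)/2}e^{-n\,\mathrm{tr}(C)/2}$ on the convex set $C\succ\bar X\bar X^\top$. It is log-concave as soon as $n\ge p+2$.
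\end{example}

The proof uses two inequalities for the convex conjugate $V^*(\theta)=\sup_z\{\theta^\top z-V(z)\}$. Write
\[
G(z,\theta):=V(z)+V^*(\theta)-\theta^\top z\ \ge\ 0 .
\]
The first inequality will show that our prior has mass at most one. We prove it in Section~\ref{sec:lemma}.

\begin{lemma}\label{lem:laplace}{\bf [$L^2$ bound for the Laplace transform]}
For every proper, lower semicontinuous convex $V$ on $\R^d$ and every measurable $f\ge0$,
\[
\int\Big(\int f(z)\,e^{-G(z,\theta)}\,dz\Big)^2d\theta\ \le\ (2\pi)^d\int f(z)^2\,dz .
\]
\end{lemma}

The second is known. It is a functional form of the inequality of \citet{BM}, with the constant of \citet{Kuperberg}.

\begin{lemma}\label{lem:BM}{\bf [Reverse Santal\'o inequality]}
If $V$ is convex and $\int e^{-V}=1$, then $\int e^{\eta^\top x-V^*(\eta)}\,d\eta\ge(\pi/2)^d$ for every $x\in\R^d$.
\end{lemma}
\begin{proof}
Translating $V$, we may take $x=0$. Let $U(z)=\inf\{(V(y)+V(y'))/2:y-y'=2z\}$. This function is even and convex, and $U^*(\eta)=(V^*(\eta)+V^*(-\eta))/2$. \citet{Colesanti} shows that $\int e^{-U}\le2^d\int e^{-V}$, and \citet{Berndtsson} shows that $\int e^{-U}\int e^{-U^*}\ge\pi^d$ for even convex $U$. By Cauchy-Schwarz, $\int e^{-U^*}\le\int e^{-V^*}$.
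\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $q$ be the density of $Q$, and define on $\Theta$
\begin{equation}\label{eq:prior}
w(\theta):=(4\pi)^{-d}\Big(\int\sqrt{q(z)}\,e^{-G(z,\theta)/2}\,dz\Big)^2
=(4\pi)^{-d}\,\frac{\big(\int\sqrt{q\,p_\theta}\,\big)^2}{\sup_zp_\theta(z)} .
\end{equation}
The quantity $G(z,\theta)/2$ is the function $G$ associated with $V/2$, evaluated at $(z,\theta/2)$. Lemma~\ref{lem:laplace} therefore gives $\int w\le1$. Normalizing $w$ can only increase $S_W$, so it suffices to prove \eqref{eq:main} with $dW=w\,d\theta$. (If $\int w=0$, this shows that all the divergences are infinite, and any prior will do.)

Fix $\theta$ with $D:=D(P_\theta\|Q)<\infty$. Let $\mu$ be the mean of $P_\theta$, and set $V_\theta=-\log p_\theta$ and $Z_\theta(\eta)=Z(\theta+\eta)/Z(\theta)$. Then $G(z,\theta+\eta)=V_\theta(z)+V_\theta^*(\eta)-\eta^\top z$. By Jensen's inequality,
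\begin{equation}\label{eq:wlower}
(4\pi)^dw(\theta+\eta)=e^{-V_\theta^*(\eta)}\Big(\E_{P_\theta}\Big[\sqrt{\tfrac{q(Y)}{p_\theta(Y)}}\;e^{\eta^\top Y/2}\Big]\Big)^2
\ge e^{-D+\eta^\top\mu-V_\theta^*(\eta)} .
\end{equation}

Next we bound $Z_\theta$. For any $z_0$ with $V_\theta(z_0)<\infty$, convexity gives $V_\theta(z)/2\ge V_\theta((z+z_0)/2)-V_\theta(z_0)/2$. Integrating over $z$ and optimizing over $z_0$ yields $\int e^{-V_\theta/2}\le2^de^{-V_\theta^*(0)/2}$. Hence
\[
Z_\theta(\eta)=\int e^{\eta^\top z-V_\theta(z)/2}\,e^{-V_\theta(z)/2}\,dz\le2^d\,e^{(V_\theta^*(2\eta)-V_\theta^*(0))/2}.
\]
Also $V_\theta^*(\eta)\le(V_\theta^*(2\eta)+V_\theta^*(0))/2$, so
\begin{equation}\label{eq:Zupper}
Z_\theta(\eta)\,e^{V_\theta^*(\eta)}\le2^d\,e^{V_\theta^*(2\eta)} .
\end{equation}
In particular $\theta+\eta\in\Theta$ whenever $V_\theta^*(2\eta)<\infty$. Combining \eqref{eq:wlower}, \eqref{eq:Zupper} and Lemma~\ref{lem:BM} with $x=(y+\mu)/2$,
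\[
\frac{S_W(y)}{S_\theta(y)}=\int\frac{e^{\eta^\top y}}{Z_\theta(\eta)}\,w(\theta+\eta)\,d\eta
\ge\frac{e^{-D}}{(8\pi)^d}\int e^{\eta^\top(y+\mu)-V_\theta^*(2\eta)}\,d\eta
\ge\frac{e^{-D}}{(16\pi)^d}\Big(\frac\pi2\Big)^d .
\]
This is \eqref{eq:main}.

For \eqref{eq:mainb} we may assume $\E_{P_0}[S]=1$. Take $q=Sp_0$, $P_\theta=\Pm_\mu$ and $y=\mu$. Then $\log S_\theta(\mu)-D(\Pm_\mu\|Q)=\E_{\Pm_\mu}[\log S]$, and Proposition~\ref{prop:basic} gives the remaining claims.
\end{proof}

\subsection{Regret, redundancy and a CSC bound}
For nonempty $\cR\subset\Theta$, the minimax redundancy is $\mmred(\cR)=\inf_Q\sup_{\theta\in\cR}D(P_\theta\|Q)$, and the minimax regret is $\mmreg(\cR)=\log\int\sup_{\theta\in\cR}p_\theta(y)\,dy$. In their Section~4, GHB show that for a fixed smooth boundary the two differ by $O(1)$ as $n\to\infty$. For log-concave nulls we can drop the smoothness and name the constant.

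\begin{corollary}\label{cor:csc}
Let $P_0$ be log-concave. For every nonempty $\cR\subset\Theta$,
\begin{equation}\label{eq:regret}
\mmred(\cR)\le\mmreg(\cR)\le\mmred(\cR)+d\log32 .
\end{equation}
For every $\M_1$ that satisfies Condition SEG,
\begin{equation}\label{eq:csc}
P_0(Y\in\M_1)\le e^{-\grow(\cP_1)}\le32^d\,e^{-\grow(\cE_1)} .
\end{equation}
\end{corollary}
\begin{proof}
For the left inequality in \eqref{eq:regret}, take $q$ proportional to $\sup_{\theta\in\cR}p_\theta$. For the right one, multiply \eqref{eq:main} by $p_0(y)$, take the supremum over $\theta\in\cR$, and integrate.

The point mass at any $y\in\cY\cap\M_1$ belongs to $\cP_1$. So an e-variable with worst-case growth rate $c$ over $\cP_1$ is at least $e^c$ on $\cY\cap\M_1$. Markov's inequality now gives the left inequality in \eqref{eq:csc}, for any null. The right one is Theorem~\ref{thm:main}.
\end{proof}

For convex $\M_1$, the bound of \citet{Csiszar} is \eqref{eq:csc} without the factor $32^d$. For nonconvex sets a factor exponential in $d$ is necessary. Take $P_0=N(0,\mathrm{Id})$ and $\M_1=\{\mu:\|\mu\|^2\ge d\}$. Then $P_0(Y\in\M_1)\to1/2$ as $d\to\infty$, whereas the e-variable $2^{-d/2}e^{\|Y\|^2/4}$ shows that $\grow(\cE_1)\ge(1-\log2)d/2$.

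\subsection{No bound for general $P_0$}
\begin{theorem}\label{thm:unbounded}{\bf [Unbounded price in the plane]}
For every $n\ge1$ and $C>0$ there is a centered distribution $P_0'$ on $\R^2$ with bounded support such that, when $Y$ is the average of $n$ i.i.d.\ outcomes from $P_0'$, we have $\Delta>C$ for some $\M_1$ whose complement is a KL ball.
\end{theorem}

The reason is that, under $\cE_1$, all outcomes may equal $0$ and then reveal nothing about the direction of the mean. Members of $\cP_1$ can avoid this event.

\begin{proof}
Let $L(x)=(2\pi)^{-1}\int_0^{2\pi}e^{x\cos\varphi}\,d\varphi$ and $\ell=L'/L$. On $[0,\infty)$ the function $\ell$ is nonnegative and increasing. The standard expansions of this Bessel function give $\log L(x)=x-\frac12\log(1+x)+O(1)$ uniformly in $x\ge0$, and $\ell(x)=1-1/(2x)+O(x^{-2})$ as $x\to\infty$.

Let $\sigma_r$ be the uniform distribution on the circle of radius $r$, so that $\sigma_0$ is the point mass at $0$. For large $a$, put
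\[
P_0':=\frac1c\sum_{r=0}^2\frac{\sigma_r}{L(ra)},
\]
where $c\in[1,3]$ normalizes. Tilting $P_0'$ by a vector of length $a$ gives mass $1/3$ to each of the three radii. The resulting mean has length
\[
\rho=\tfrac13\big(\ell(a)+2\ell(2a)\big)=1-\tfrac1{3a}+O(a^{-2}).
\]
Take $\M_1=\{\mu:\rho\le\|\mu\|\le2\}$. By rotation invariance its complement is a KL ball, and $\cE_1$ consists of the tilts of length $t\ge a$. Below, $O(1)$ refers to $a\to\infty$ with $n$ fixed.

The uniform prior on the tilts of length $a$ gives the e-variable $S=(c/3)^nL(na\|Y\|)$. Under a tilt of length $t$, the law of $\|Y\|$ has density proportional to $r\mapsto L(ntr)$ relative to its null law. These densities have monotone likelihood ratio, since $t\,\ell(ntr)$ increases in $t$. So the growth rate of $S$ over $\cE_1$ is smallest at $t=a$. There $\E\|Y\|\ge\rho$, and $Y=0$ with probability at least $3^{-n}$. Hence
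\[
\grow(\cE_1)\ge na\rho-\tfrac12(1-3^{-n})\log(1+2na)-O(1)=na-\tfrac12(1-3^{-n})\log a-O(1).
\]

Now draw a unit vector $u$ uniformly, and then draw the outcomes i.i.d.\ from $\sigma_1$ tilted by $2au$. Given $u$, the mean has length $\ell(2a)$, which exceeds $\rho$ for large $a$. The law of $Y$ is thus a mixture of members of $\cP_1$. The joint density of the outcomes relative to the null is at most $(cL(a))^nL(2na)/L(2a)^n$. By Proposition~\ref{prop:basic}(a) and data processing, $\grow(\cP_1)$ is at most the logarithm of this number, which is $na-\frac12\log a+O(1)$. Therefore $\Delta\ge\frac12\,3^{-n}\log a-O(1)$.
\end{proof}

\section{Asymptotic expression of the price}\label{sec:asymptotic}
Let now $Y=n^{-1}\sum_{i=1}^nX_i$, where under the null the $X_i$ are i.i.d.\ from a fixed distribution, not necessarily log-concave. We keep $\M_1$ fixed and write $\grow_n$ and $\Delta_n$.

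Let $\Lambda$ be the cumulant generating function of one outcome and $I=\Lambda^*$. Let $\M^\circ$ be the image under $\nabla\Lambda$ of the interior of $\{\Lambda<\infty\}$. On this open set $I$ is smooth and $D(\Pm_\mu\|P_0)=nI(\mu)$. The natural parameter for one outcome is $\vartheta(\mu)=\nabla I(\mu)$, and the Fisher information is $J(\mu)=\nabla^2I(\mu)$. We put $D_1(\mu\|\mu')=D(\Pm_\mu\|\Pm_{\mu'})/n$. On compact subsets of $\M^\circ$ this is bounded above and below by constant multiples of $\|\mu-\mu'\|^2$. If $\mu_n\to m\in\M^\circ$, then by Lyapunov's central limit theorem, under $\Pm_{\mu_n}$,
\begin{equation}\label{eq:clt}
\xi_n:=\sqrt n\,(Y-\mu_n)\ \Rightarrow\ N(0,J(m)^{-1}),\qquad\sup_n\E\|\xi_n\|^4<\infty .
\end{equation}

\paragraph{Condition INT:} $\M_1$ is closed, $\uD:=\inf_{\M_1}I$ lies in $(0,\infty)$, and $\{I\le\uD\}\subset\M^\circ$.

\medskip\noindent
The sublevel sets of $I$ are compact. So the set of nearest points $\Gamma:=\M_1\cap\{I=\uD\}$ is compact and nonempty, and $\{I\le\uD+\delta\}\subset\M^\circ$ for some $\delta>0$. Let
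\[
\mathtt N_n:=\{\mu\in\M_1:I(\mu)\le\uD+n^{-2/3}\}.
\]
Every sequence $\mu_n\in\mathtt N_n$ has a subsequence converging to a point of $\Gamma$. Only these means matter:

\begin{lemma}\label{lem:local}
Assume Condition INT and let $\cH_1\subset\cP_1$. Suppose e-variables $S_n$ satisfy $\E_P[\log S_n]\ge\gamma_n$ for all $P\in\cH_1$ with mean in $\mathtt N_n$, where $\gamma_n\le n\uD+O(1)$. Then $\grow_n(\cH_1)\ge\gamma_n-o(1)$.
\end{lemma}
\begin{proof}
Let $W$ be the uniform prior on the means in $\{I\le\uD+\delta\}$. If $I(\mu)=\uD+n^{-2/3}$, we restrict the integral defining $S_W$ to the ball of radius $n^{-1/2}$ around $\mu$. By \eqref{eq:robust}, $\log S_W(\mu)\ge n\uD+n^{1/3}-O(\log n)$. By Proposition~\ref{prop:basic}(b), the same bound holds for $\E_P[\log S_W]$ whenever the mean of $P$ lies in $\M_1\setminus\mathtt N_n$. Now use the e-variable $(1-1/n)S_n+S_W/n$.
\end{proof}

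\begin{theorem}\label{thm:universal}{\bf [Asymptotic bound without smoothness]}
Under Condition INT, $\limsup_n\Delta_n\le(d-1)/2$.
\end{theorem}
\begin{proof}
We use Proposition~\ref{prop:risk} with an estimator that moves $Y$ towards the sphere $\{I=\uD\}$. On a small neighborhood of $\Gamma$ put
\[
\hat\mu(y):=y-(I(y)-\uD)\,\frac{J(y)^{-1}\vartheta(y)}{\vartheta(y)^\top J(y)^{-1}\vartheta(y)},
\]
and put $\hat\mu(y)=0$ elsewhere. Its values lie in a compact subset of $\M^\circ$. At $m\in\Gamma$ its derivative is the $J(m)$-orthogonal projection onto the hyperplane $\vartheta(m)^\perp$.

Let $\mu_n\in\mathtt N_n$ converge to $m$. Then $\hat\mu(\mu_n)=\mu_n+O(n^{-2/3})$, and $\|\hat\mu(y)-\hat\mu(\mu_n)\|\le C\|y-\mu_n\|$ for all $y$ and all large $n$. By \eqref{eq:clt} and the delta method, $nD_1(\mu_n\|\hat\mu(Y))$ converges in law to $\frac12\chi^2_{d-1}$. It is at most $C'(1+\|\xi_n\|^2)$, so its mean converges too. Thus $\sup_{\mathtt N_n}\risk\to(d-1)/2$. Apply \eqref{eq:transfer} to an e-variable within $1/n$ of optimal for $\cE_1$. Since $\grow_n(\cE_1)\le n\uD$, Proposition~\ref{prop:basic}(b) and Lemma~\ref{lem:local} finish the proof.
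\end{proof}

To find the exact limit, suppose that $\M_1=\{g\ge0\}$ near $\Gamma$, with $g$ of class $C^2$ and $\nabla g\ne0$. At $m\in\Gamma$ we have $\vartheta(m)=\lambda(m)\nabla g(m)$ for some $\lambda(m)>0$. We define the \emph{relative curvatures} $\kappa_1(m)\ge\dots\ge\kappa_{d-1}(m)$ as the eigenvalues of the form $\lambda(m)\nabla^2g(m)$ relative to the form $J(m)$, both restricted to $\vartheta(m)^\perp$. They are at most $1$, because $m$ minimizes $I$ on $\M_1$. They are at most $0$ if $\M_1$ is convex, and they equal $1$ if $\M_1$ is the complement of a KL ball.

\paragraph{Condition CURV:} $\M_1$ has the form just described; $\Gamma$ is a $k$-dimensional $C^2$ submanifold without boundary, for some $0\le k\le d-1$; and $\kappa_j<1$ on $\Gamma$ for all $j>k$.

\medskip\noindent
Both $I$ and $g$ are constant on $\Gamma$. Hence $\kappa_1=\dots=\kappa_k=1$, and the corresponding eigenspace is the tangent space of $\Gamma$. With $\kappa^+=\max\{\kappa,0\}$, put
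\[
H(m):=\sum_{j=1}^{d-1}\kappa_j^+(m),\qquad\beta(m):=\prod_{j>k}\big(1-\kappa_j^+(m)\big)^{-1/2}.
\]
Let $\vol$ be the volume on $\Gamma$ in the Fisher metric; for $k=0$ it is counting measure.

\begin{theorem}\label{thm:curvature}{\bf [The price measures curvature]}
Under Conditions INT and CURV, with $B_n:=n\uD-\frac k2\log\frac n{2\pi}$,
\begin{align}
\grow_n(\cP_1)&=B_n-\log\int_\Gamma\beta\,d\vol+o(1),\label{eq:asyP}\\
\grow_n(\cE_1)&=B_n-\log\int_\Gamma\beta\,e^{-H/2}\,d\vol+o(1).\label{eq:asyE}
\end{align}
In particular, $\Delta_n\to H(m)/2$ if $\Gamma=\{m\}$, and $\Delta_n\to(d-1)/2$ if $\M_1$ is the complement of a KL ball.
\end{theorem}

So Theorem~\ref{thm:universal} is sharp for every null. For a Gaussian null, increasing $n$ is the same as dilating $\M_1$. The supremum of $\Delta$ over all $\M_1$ at a fixed sample size therefore lies between $(d-1)/2$ and $d/2$. Without the positive parts, the factor $\beta$ is familiar from the Gaussian tail asymptotics of \citet{Breitung}.

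\begin{proof}
\emph{Step 1: local coordinates.} Given $m_*\in\Gamma$, a linear change of variables makes $J(m_*)$ the identity. We choose orthonormal coordinates $x_0,\dots,x_{d-1}$, with axis $0$ along $\vartheta(m_*)$ and axis $j$ along an eigenvector for $\kappa_j$. Unless stated otherwise, curvatures are evaluated at $m_*$.

For $m\in\Gamma$, the function $I-\uD-\lambda(m)g$ and its gradient vanish at $m$. So, uniformly in $m$ as $\mu-m\to0$, and with $z=\sqrt n(\mu-m)$,
\begin{equation}\label{eq:taylor}
n(I(\mu)-\uD)=n\lambda(m)g(\mu)+\tfrac12z^\top\big(J(m)-\lambda(m)\nabla^2g(m)\big)z+o(\|z\|^2).
\end{equation}
Let $\mu_n\in\mathtt N_n$ tend to $m_*$. Let $m_n$ be a nearest point of $\Gamma$, let $z_n=\sqrt n(\mu_n-m_n)$, and let $v_n$ be the projection of $z_n$ onto the coordinates $j>k$. The vector $z_n$ is orthogonal to $\Gamma$ at $m_n$. Also
\[
\vartheta(m_n)^\top z_n=\sqrt n\,(I(\mu_n)-\uD)+O(\|z_n\|^2/\sqrt n)=o(1+\|z_n\|).
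\]
Hence $z_n=v_n+o(1+\|v_n\|)$, and \eqref{eq:taylor} gives
\begin{equation}\label{eq:un}
u_n:=n(I(\mu_n)-\uD)\ \ge\ \tfrac12\sum_{j>k}(1-\kappa_j)v_{n,j}^2+o(1+\|v_n\|^2),
\end{equation}
with equality if $g(\mu_n)=0$. Since $u_n\le n^{1/3}$, we get $\|v_n\|=O(n^{1/6})$.

\emph{Step 2: a prior on the boundary.} Fix $\epsilon\in(0,1)$ and a continuous positive probability density $w$ on $\Gamma$. For $j>k$ let $c_j=\kappa_j^++\epsilon(1-\kappa_j^+)$, a function on $\Gamma$. Put $\beta_\epsilon=\prod_{j>k}(1-c_j)^{-1/2}$ and $H_\epsilon=k+\sum_{j>k}c_j$.

Draw $m$ from $w\,d\vol$. Draw a centered Gaussian vector $b$ whose components along the $J(m)$-orthonormal eigenvectors $j>k$ are independent, with variances $c_j(m)/(1-c_j(m))$, and whose other components vanish. Its covariance is continuous in $m$. Replace $b$ by $0$ if $\|b\|>n^{1/4}$. Finally, move $m+b/\sqrt n$ along $J(m)^{-1}\vartheta(m)$ onto the surface $\{g=0\}$. By the implicit function theorem, this is possible for large $n$ and the displacement is $O(\|b\|^2/n)$. Let $W_n$ be the law of the resulting mean $\mu'\in\M_1$, and let $S_n=S_{W_n}$.

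For $\mu_n$ as in Step 1, put $h=\sqrt n(\vartheta(\mu')-\vartheta(\mu_n))$ and define the convex function
\[
\phi_n(x):=\log\Big\{\Big(\frac n{2\pi}\Big)^{k/2}\int e^{h^\top x-nD_1(\mu_n\|\mu')}\,dW_n(\mu')\Big\}.
\]
By \eqref{eq:robust}, $\log S_n(\mu_n+x/\sqrt n)=B_n+u_n+\sqrt n\,\vartheta(\mu_n)^\top x+\phi_n(x)$. Therefore
\begin{equation}\label{eq:two}
\log S_n(\mu_n)=B_n+u_n+\phi_n(0),\qquad
\E_{\Pm_{\mu_n}}[\log S_n(Y)]=B_n+u_n+\E[\phi_n(\xi_n)].
\end{equation}

Let $\omega_n$ be $(n/2\pi)^{k/2}$ times the law of $h$. A ball of radius $r$ meets $\Gamma$ in volume $O(r^k)$. So the draws with $l\le\|b\|<l+1$ contribute at most $C(1+l)^ke^{-l^2/C}$ to the $\omega_n$-mass of any unit ball. Also $nD_1(\mu_n\|\mu')\ge\|h\|^2/C$. Summing over unit balls gives
\begin{equation}\label{eq:dom}
\phi_n(x)\le C'(1+\|x\|^2),
\end{equation}
uniformly over all $\mu_n$ in a fixed neighborhood of $\Gamma$.

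Suppose first that $v_n\to v$. For bounded $h$ and $b$, we have $h=\sqrt n(m-m_n)+b-v+o(1)$ and $nD_1(\mu_n\|\mu')=\|h\|^2/2+o(1)$. So $\omega_n$ converges vaguely to $w(m_*)(2\pi)^{-k/2}$ times a product measure. Its factors are the point mass at $0$ in coordinate $0$, Lebesgue measure in coordinates $1,\dots,k$, and $N(-v_j,c_j/(1-c_j))$ in coordinates $j>k$. The bounds just given control the tails, and a Gaussian integral yields
\[
\phi_n(x)\to\phi(x):=\log\frac{w(m_*)}{\beta_\epsilon(m_*)}+\frac12\sum_{j=1}^{d-1}x_j^2-\frac12\sum_{j>k}(1-c_j)(x_j+v_j)^2 .
\]
By convexity, the convergence is locally uniform and $\phi_n(x)\ge-C(1+\|x\|)$. By \eqref{eq:clt} and \eqref{eq:dom}, it follows that $\E[\phi_n(\xi_n)]\to\phi(0)+H_\epsilon(m_*)/2$. With \eqref{eq:un} and \eqref{eq:two} we obtain
\begin{align}
\log S_n(\mu_n)&\ge B_n+\log\frac{w(m_*)}{\beta_\epsilon(m_*)}+\frac12\sum_{j>k}(c_j-\kappa_j)v_j^2+o(1),\label{eq:pt}\\
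\E_{\Pm_{\mu_n}}[\log S_n(Y)]&=\log S_n(\mu_n)+H_\epsilon(m_*)/2+o(1),\label{eq:av}
\end{align}
with equality in \eqref{eq:pt} if $g(\mu_n)=0$.

Suppose instead that $\|v_n\|\to\infty$. Keep only the draws with $m$ within $n^{-1/2}$ of $m_n$ and $b$ within distance $1$ of $(c_jv_{n,j})_{j>k}$. These are not truncated, since $\|v_n\|=O(n^{1/6})$. Their prior mass is at least
\[
n^{-k/2}\exp\Big(-\tfrac12\sum_{j>k}c_j(1-c_j)v_{n,j}^2-o(\|v_n\|^2)\Big),
\]
and on them $nD_1(\mu_n\|\mu')=\frac12\sum_{j>k}(1-c_j)^2v_{n,j}^2+o(\|v_n\|^2)$. By \eqref{eq:un}, and because $c_j>\kappa_j$,
\begin{equation}\label{eq:far}
\log S_n(\mu_n)-B_n\ge\tfrac12\sum_{j>k}(c_j-\kappa_j)v_{n,j}^2-o(\|v_n\|^2)\to\infty .
\end{equation}

\emph{Step 3: both lower bounds.} Every sequence in $\mathtt N_n$ has a subsequence to which \eqref{eq:pt} or \eqref{eq:far} applies. Take $w$ proportional to $\beta_\epsilon$. Then $\inf_{\mathtt N_n}\log S_n\ge B_n-\log\int\beta_\epsilon\,d\vol-o(1)$. Proposition~\ref{prop:basic}(b) and Lemma~\ref{lem:local}, followed by $\epsilon\to0$, give `$\ge$' in \eqref{eq:asyP}. Taking $w$ proportional to $\beta_\epsilon e^{-H_\epsilon/2}$ and using \eqref{eq:av} as well gives `$\ge$' in \eqref{eq:asyE}.

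\emph{Step 4: the upper bound for $\cE_1$.} Keep the second choice of $w$. Proposition~\ref{prop:basic}(a) gives
\[
\grow_n(\cE_1)-B_n\le\int\big(\E_{\Pm_\mu}[\log S_n(Y)]-B_n\big)\,dW_n(\mu).
\]
View the integrand as a function of the draw $(m,b)$. By \eqref{eq:taylor}, \eqref{eq:two} and \eqref{eq:dom}, it is at most $C(1+\|b\|^2)$. For fixed $(m,b)$, its limit is given by \eqref{eq:pt} with equality and \eqref{eq:av}, with $m_*=m$ and $v=b$. By Fatou's lemma,
\[
\limsup_n\big(\grow_n(\cE_1)-B_n\big)\le-\log\int_\Gamma\beta_\epsilon e^{-H_\epsilon/2}\,d\vol
+\frac12\sup_\Gamma\sum_{j>k}\frac{(c_j-\kappa_j)\,c_j}{1-c_j}.
\]
The last term is $O(\epsilon)$, since $c_j-\kappa_j\le\epsilon$ if $\kappa_j\ge0$ and $c_j=\epsilon$ otherwise. This proves \eqref{eq:asyE}.

\emph{Step 5: the upper bound for $\cP_1$.} Let $A$ be a bounded open box centered at $0$, and let $\mu_n\to m\in\M^\circ$. The convex functions $F_n(h)=\E_{\Pm_{\mu_n}}[1_A(\xi_n)e^{h^\top\xi_n}]$ converge, by \eqref{eq:clt}, to a function that is even, strictly convex and coercive. So for large $n$, $F_n$ has a minimizer $h_n$, and $F_n(h_n)\to\nu_m(A)$, where $\nu_m=N(0,J(m)^{-1})$. Let $Q$ have density $1_A(\xi_n)e^{h_n^\top\xi_n}/F_n(h_n)$ relative to $\Pm_{\mu_n}$. Because $\nabla F_n(h_n)=0$, it has mean exactly $\mu_n$. It lives on $\mu_n+A/\sqrt n$, and
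\begin{equation}\label{eq:cell}
e^{-D(Q\|P_0)}=e^{-nI(\mu_n)}F_n(h_n)=e^{-nI(\mu_n)}\big(\nu_m(A)+o(1)\big).
\end{equation}
Since the sequence was arbitrary, this holds uniformly on compact sets of means. Now let $Q_1,Q_2,\ldots\in\cP_1$ be finitely many distributions that live on disjoint sets. Their mixture with weights proportional to $e^{-D(Q_i\|P_0)}$ shows, by Proposition~\ref{prop:basic}(a), that
\begin{equation}\label{eq:sum}
e^{-\grow_n(\cP_1)}\ge\sum_ie^{-D(Q_i\|P_0)} .
\end{equation}

It remains to pack boxes. Fix $m_*\in\Gamma$ and $\tau>0$. Near $m_*$, the surface $\{g=0\}$ is a graph over $(x_1,\dots,x_{d-1})$ and $\Gamma$ is a graph over $(x_1,\dots,x_k)$, both with slope zero at $m_*$. Let $A$ have side $\tau$ in the coordinates $j\ge1$ with $\kappa_j>0$, and side $1/\tau$ in all others. Call $U\subset\Gamma$ a \emph{patch} if it is compact and its relative boundary has volume zero.

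Given a patch near $m_*$, take all $m\in U$ whose coordinates $1,\dots,k$ are multiples of $\tau/\sqrt n$. Take all $b$ with $b_j\in\tau\mathbb Z\cap[-1/\tau,1/\tau]$ for those $j>k$ that have $\kappa_j>0$, and with all other entries zero. For each pair $(m,b)$, center a copy of $A/\sqrt n$ at the point of $\{g=0\}$ that differs from $m+b/\sqrt n$ only in coordinate $0$. These boxes are disjoint. By \eqref{eq:taylor} and \eqref{eq:cell}, their contribution to \eqref{eq:sum} is
\[
e^{-n\uD}\;\vol(U)\Big(\frac{\sqrt n}\tau\Big)^k\,\nu_{m_*}(A)\sum_b\exp\Big(-\frac12\sum_{j>k}(1-\kappa_j)b_j^2\Big),
\]
up to a factor that tends to $1$ as first $n\to\infty$ and then the neighborhood of $m_*$ containing $U$ shrinks. As $\tau\to0$, the ratio of this expression to $e^{-B_n}\vol(U)\beta(m_*)$ tends to $1$, by convergence of Riemann sums.

Thus, for any $\eta>0$, every point of $\Gamma$ has a neighborhood in which each patch $U$ contributes at least $(1-\eta)e^{-B_n}\int_U\beta\,d\vol$ for large $n$. Finitely many disjoint patches of this kind cover $\Gamma$ up to volume $\eta$. Their boxes lie within $O(n^{-1/2})$ of them, so all boxes are disjoint for large $n$. Letting $\eta\to0$ in \eqref{eq:sum} proves \eqref{eq:asyP}.
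\end{proof}

\section{Proof of Lemma~\ref{lem:laplace} and further discussion}\label{sec:lemma}
We write $h$ for differential entropy and $\mathsf I$ for mutual information. We need the identity of \citet[Theorem~2]{GSV}: if $X$ is a random vector with finite second moment and $N$ is an independent standard normal vector, then
\begin{equation}\label{eq:immse}
\frac d{ds}\,\mathsf I(X;sX+N)=s\cdot\mmse(X\mid sX+N)\qquad(s>0).
\end{equation}
Here $\mmse$ is the smallest mean squared Euclidean error of an estimator based on the variables behind the bar. Integrating \eqref{eq:immse} shows that it also holds conditionally on side information.

\begin{proof}[Proof of Lemma~\ref{lem:laplace}]
By duality and monotone convergence, it suffices to show that
\[
K:=\iint f(z)\,g(\theta)\,e^{-G(z,\theta)}\,dz\,d\theta\le(2\pi)^{d/2}
\]
for bounded, compactly supported $f,g\ge0$ with $\int f^2=\int g^2=1$.

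We first regularize $V$. Let
\[
V_\epsilon(z):=\min_v\{V(v)+\|z-v\|^2/(2\epsilon)\}+\epsilon\|z\|^2/2 .
\]
Then $V_\epsilon\le V+\epsilon\|\cdot\|^2/2$ and $V_\epsilon^*\le V^*+\epsilon\|\cdot\|^2/2$. So $K$ is at most $1+O(\epsilon)$ times the same integral for $V_\epsilon$. We may therefore assume that $V$ and $V^*$ are finite and grow at most quadratically, as $V_\epsilon$ and $V_\epsilon^*$ do. Then $K>0$.

Let $(X,T)$ have density $f(z)g(\theta)e^{-G(z,\theta)}/K$. This density is bounded and has compact support, so all entropies below are finite. We have
\[
h(X,T)=\log K+\E[G(X,T)]-\E[\log f(X)]-\E[\log g(T)].
\]
The Gibbs inequality gives $h(X)\le-2\E[\log f(X)]$ and $h(T)\le-2\E[\log g(T)]$. Hence $2\log K\le h(X\mid T)+h(T\mid X)-2\E[G(X,T)]$, and it suffices to prove
\begin{equation}\label{eq:entropic}
h(X\mid T)+h(T\mid X)\le d\log(2\pi)+2\,\E[G(X,T)].
\end{equation}

Let $N$ be standard normal and independent of $(X,T)$. For $s>0$ define
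\begin{align*}
F(s)&:=\mathsf I(X;sX+N\mid T)-\mathsf I(T;T/s+N\mid X)-d\log s,\\
m(s)&:=\min_v\Big\{G(v,T)+\tfrac12\|s(v-X)-N\|^2\Big\},\qquad\psi(s):=\E[m(s)].
\end{align*}
Let $v_s$ be the minimizer and $r_s=s(v_s-X)-N$. The minimizer is unique and continuous in $s$, so the envelope theorem gives $s\,m'(s)=r_s^\top(r_s+N)$. Since $G\ge0$, and since $v=X$ is a candidate,
\[
\tfrac12\|r_s\|^2\le m(s)\le G(X,T)+\tfrac12\|N\|^2 .
\]
We may thus differentiate under the expectation: $s\,\psi'(s)=\E[r_s^\top(r_s+N)]$.

Expanding the square shows that $v_s$ minimizes $V(v)+s^2\|v\|^2/2-R^\top v$, where
\[
R:=T+s(sX+N)=s^2X+s(T/s+N).
\]
So $v_s$ is a function of $R$ alone, and $R$ can be computed in both channels that appear in $F$. In the first channel we estimate $X$ by $v_s$, with error $(r_s+N)/s$. In the second we estimate $T$ by $R-s^2v_s$, with error $-s\,r_s$. By \eqref{eq:immse},
\begin{align*}
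s\,F'(s)&=s^2\,\mmse(X\mid T,\,sX+N)+s^{-2}\,\mmse(T\mid X,\,T/s+N)-d\\
&\le\E\big[\|r_s+N\|^2+\|r_s\|^2-\|N\|^2\big]=2s\,\psi'(s).
\end{align*}
Hence $F-2\psi$ is nonincreasing. We compare its two ends.

Let $s\to\infty$. The second mutual information in $F$ tends to $0$. The first equals $h(sX+N\mid T)-h(N)$, which is at least $h(X\mid T)+d\log s-h(N)$. The choice $v=X+N/s$ gives $\psi(s)\le\E[G(X+N/s,T)]$, which tends to $\E[G(X,T)]$. So
\[
\liminf_{s\to\infty}\,(F-2\psi)\ge h(X\mid T)-h(N)-2\,\E[G(X,T)].
\]

Let $s\to0$. Now the first mutual information tends to $0$, and the second is at least $h(T\mid X)-d\log s-h(N)$. Dropping the term $s^2\|v-X\|^2/2$ from the definition of $m(s)$ gives
\[
m(s)\ge V^*(T)-V^*(T+sN)+sN^\top X+\tfrac12\|N\|^2 ,
\]
and the expectation of the right-hand side tends to $d/2$. So
\[
\limsup_{s\to0}\,(F-2\psi)\le-h(T\mid X)+h(N)-d .
\]
Since $2h(N)-d=d\log(2\pi)$, the two limits together give \eqref{eq:entropic}.
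\end{proof}

\paragraph{Sharpness and relatives of the lemma}
The constant cannot be improved. For $V(z)=\|z\|^2/2$ the operator in the lemma is convolution with $e^{-\|z\|^2/2}$, whose norm on $L^2$ is $(2\pi)^{d/2}$. If $V$ is the convex indicator of a half-line, the lemma reduces, with a weaker constant, to the classical $L^2$-boundedness of the Laplace transform.

We have not found the general statement in the literature, but it has close relatives. Inequality \eqref{eq:entropic} resembles the entropic form of the Blaschke-Santal\'o inequality due to \citet{Fathi}, for which \citet{CFM} give a stochastic proof. It differs in using conditional entropies and in needing no centering. \citet{NT} derive sharp bounds for the Laplace transform in reverse norms, with exponents below one. Integrating \eqref{eq:immse} to prove an entropy inequality is an idea of \citet{VG}. Our use of a single noise vector for all parameter values was suggested by the parallel coupling of exponential tilts in \citet{KL}.

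\section{Discussion, Conclusion, Future Work}\label{sec:discussion}
For convex $\M_1$, nothing is gained by assuming that the alternative lies in the exponential family. We have seen that for nonconvex $\M_1$ something is gained, and that for log-concave nulls the gain is at most proportional to the dimension. For such nulls, any e-variable designed for the family can be converted, through the explicit prior \eqref{eq:prior}, into a Bayes factor that keeps its growth rate, up to $5d$ bits, under every distribution with the same mean. Asymptotically, under Conditions INT and CURV, the gain comes only from the directions in which $\M_1$ bends around the null, and each of them contributes at most half a nat.

Three matters remain open. First, we have not found the best constants at a fixed sample size. For Gaussian nulls the largest price lies between $(d-1)/2$ and $d/2$; for log-concave nulls it lies between $(d-1)/2$ and $d\log32$. Second, Theorem~\ref{thm:unbounded} rules out a finite-sample bound for all nulls, but not for structured discrete ones such as the multinomial, to which Theorem~\ref{thm:main} does not apply. Third, our priors depend on the sample size. The resulting Bayes factors are e-variables for each $n$, but we do not claim that together they form an e-process. We leave to future work the question of what knowing only the mean costs under optional stopping.

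\end{document}
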